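# Subgraph Radius in Hierarchical Ego Graph Neural Networks: Non-Monotonicity and a Factor-Two Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Ego Subgraph-GNNs (HES-GNNs) repeatedly mark a node and restrict the graph to a ball around it. We ask when one radius can replace another. A larger radius is not always enough: radius $s$ has at least the separating power of radius $r$ at nesting depth $d$ if and only if $s=r$ or $s\ge 2r-\lceil r/2^{d-1}\rceil$, and extra depth does not lower this threshold. This corrects the radius hierarchy stated by Soeteman and ten Cate. We further show that radius $2r$ is necessary and sufficient to recognize radius-$r$ balls up to isomorphism, and that the factor two is also a complexity threshold. The least radius separating two given nodes can be approximated within factor $2$ by isomorphism tests, hence in polynomial time at bounded degree. Every smaller factor is PSPACE-hard, even on unlabeled graphs of bounded degree.

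## 1 Introduction

Subgraph-GNNs strengthen message passing by running it on a ball around each node [19, 20]. Soeteman and ten Cate [16] made this idea recursive. Their HES-GNNs mark a node, pass to its radius-$r$ ball, and repeat this up to a nesting depth $d$. They characterized the separating power of these networks by a graded hybrid logic (see [10] for a survey of such results). Without the restriction to balls, the networks distinguish graphs up to isomorphism as $d$ grows.

The radius is introduced to save computation, which suggests that increasing it can only help. But a restriction also computes something: it tells the inner network which nodes were close to a mark. Once a later restriction has deleted the paths that witness this closeness, a network with a larger radius may be unable to recover it. We therefore ask: *which radii can replace a given radius, and how precisely can one determine the radius that a pair of inputs requires?* Our results are as follows.

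- We determine exactly when radius $s$ subsumes radius $r$, at every nesting depth. At unbounded depth this happens if and only if $s=r$ or $s\ge 2r-1$. In particular, consecutive radii from $3$ onwards are incomparable.
- We show that HES-GNNs recognize radius-$r$ balls up to isomorphism exactly when their radius is at least $2r$.
- We classify the problem of telling whether the least separating radius is at most $r$ or greater than $s$. It is equivalent to graph isomorphism for $s\ge 2r$, and PSPACE-complete for $r\le s<2r$. At bounded degree, the threshold lies between polynomial time and PSPACE-hardness.

**Related work.** Theorem 4.2 of [16] states that separating power increases strictly with the radius at every positive depth. Corollary 3.2 determines the parameters for which this holds. Nested balls were used earlier by Tahmasebi et al. [18], who give radii sufficient for counting substructures. Papp and Wattenhofer [13] introduced the model that is given the isomorphism type of each ball, which we consider in Section 4.

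PSPACE-completeness is known for model checking hybrid logic [8] and for Ehrenfeucht–Fraïssé games [14]. Weisfeiler–Leman equivalence was recently shown to be EXPTIME-complete [12, 21]. In these problems the formula, the number of rounds or the dimension is part of the input. Curticapean et al. [6] construct a fixed class of colored graphs whose homomorphism indistinguishability problem is PSPACE-complete. None of these results concerns the radius.

Our constructions use the parity gadgets of Cai, Fürer and Immerman [5]. We also borrow interpolation from Dvořák [7], a coset counting argument from Roberson [15], and a reduction from Kozen [9]. Extendible families of assignments [1] and XOR substitution [4] come from proof complexity.

## 2 Background and notation

**Graphs.** Graphs are finite, simple and undirected, and their nodes carry features from a fixed finite set. All our lower bounds hold for unlabeled graphs. A *pointed graph* $(G,v)$ has a distinguished node $v$. We write $G_v^r$ for the subgraph induced by the nodes within distance $r$ of $v$. Radii are positive integers.

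**HES-GNNs.** A HES-GNN of depth $0$ is a message-passing GNN. A HES-GNN of depth $d>0$ and radius $r$ consists of a HES-GNN $\mathcal B$ of depth $d-1$ and radius $r$, and a GNN $\mathcal C$. For each node $v$, it runs $\mathcal B$ on $G_v^r$ with an extra feature marking $v$, and appends the output at $v$ to the features of $v$. It then runs $\mathcal C$ on $G$.

We write $(G,v)\equiv_r^d(H,w)$ if no such node classifier separates the two pointed graphs, and $\equiv_r$ if this holds for all $d$. In the notation of [16], these relations are $\rho(\text{HES-GNN-}(d,r))$ and $\rho(\text{HES-GNN-}r)$.

**Graded hybrid subgraph logic.** The formulas of radius $r$ are
$$\varphi::=p\mid x\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond^{\ge m}\varphi\mid{\downarrow_r}x.\varphi .$$
Here $\Diamond^{\ge m}\varphi$ requires at least $m$ neighbors satisfying $\varphi$. The *binder* ${\downarrow_r}x.\varphi$ holds at $v$ if $\varphi$ holds at $v$ in $G_v^r$, with $x$ true at $v$ only. The *depth* of a formula is its maximal nesting of binders. We write $\langle k\rangle\varphi$ for the formula saying that $\varphi$ holds within distance $k$.

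**Theorem 2.1** ([16, Theorem 4.1(2)]). *Two pointed graphs are related by $\equiv_r^d$ if and only if they satisfy the same sentences of radius $r$ and depth at most $d$.*

Sentences without binders have the separating power of color refinement (WL) [3].

**Windows.** Successive marks $v_1,v_2,\dots$ determine radius-$r$ *windows* $S_0\supseteq S_1\supseteq\cdots$. Here $S_0=V(G)$, the mark $v_k$ must lie in $S_{k-1}$, and $S_k$ consists of the nodes within distance $r$ of $v_k$ in $G[S_{k-1}]$. A subformula below $k$ binders is evaluated in $G[S_k]$.

## 3 Comparing subgraph radii

For $d,r\ge1$, let
$$D(d,r)=2r-\lceil r/2^{d-1}\rceil .$$
For example, $D(d,8)$ takes the values $8,12,14,15,15,\dots$ for $d=1,2,3,\dots$

**Theorem 3.1.** *For $d,r,s\ge1$, the following are equivalent:*

1. ${\equiv_s^d}\subseteq{\equiv_r^d}$;
2. ${\equiv_s}\subseteq{\equiv_r^d}$;
3. *$s=r$ or $s\ge D(d,r)$.*

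All proofs are in the appendix. To simulate radius $r$, a network must retain paths witnessing membership in the last window, paths witnessing that those paths lie in the previous window, and so on. Each round of witnesses halves the remaining slack below $2r$, which gives $D(d,r)$.

For the converse, we build graphs in which radius-$r$ restrictions move bits along a family of chains by deleting nodes. A final mark compares these bits. At radius $s$ the deletions do not distinguish the two values of a bit, and any mark placed on a chain to remember its bit cuts another chain.

**Corollary 3.2.** *For $d,r\ge1$, the inclusion ${\equiv_{r+1}^d}\subseteq{\equiv_r^d}$ holds if and only if $d=1$, $r\le2$, or $(d,r)=(2,3)$. In these cases it is strict. In all other cases the two relations are incomparable.*

Theorem 4.2 of [16] therefore fails in general, although it holds for all parameters used in the experiments of that paper. Its proof relativizes modalities to the nodes within distance $r$ of a mark. This condition can change its truth value under a later restriction. Theorem 2.1 does not depend on that argument.

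**Corollary 3.3.** *${\equiv_s}\subseteq{\equiv_r}$ if and only if $s=r$ or $s\ge2r-1$.*

## 4 Relationship with neighborhood isomorphism

Color each node $u$ by the isomorphism type of $(G_u^r,u)$ and then run WL. Write $(G,v)\approx_r(H,w)$ if this does not separate $v$ from $w$. This is the separating power of the model $N_r$ of [13].

Since unrestricted individualization reaches isomorphism, one might expect $\equiv_r$ to equal $\approx_r$. In fact the radius must be doubled.

**Theorem 4.1.** *For $r,s\ge1$ we have ${\approx_r}\subseteq{\equiv_r}$. Moreover, ${\equiv_s}\subseteq{\approx_r}$ if and only if $s\ge2r$.*

The lower bound comes from two non-isomorphic pointed graphs in which every node is within distance $r$ of the distinguished node. No HES-GNN of radius below $2r$ separates them.

## 5 Complexity of choosing the radius

The *separation radius* $\mathrm{rad}$ of two pointed graphs is the least $r$ for which they are not related by $\equiv_r$, or $\infty$ if there is none. For fixed $r\le s$, let $\mathrm{Radius}(r,s)$ be the promise problem of telling $\mathrm{rad}\le r$ from $\mathrm{rad}>s$.

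**Theorem 5.1.** *Fix $1\le r\le s$.*

1. *If $s\ge2r$, then $\mathrm{Radius}(r,s)$ is polynomial-time Turing equivalent to graph isomorphism.*
2. *If $s<2r$, then $\mathrm{Radius}(r,s)$ is PSPACE-complete.*

*Deciding $\equiv_r$ is also PSPACE-complete for every fixed $r\ge1$.*

Thus subgraph restriction makes each network cheaper, but turns the limit of the hierarchy from an isomorphism problem into a PSPACE-complete one.

An *$\alpha$-approximation* of the separation radius is a value $R$ with $\mathrm{rad}\le R\le\alpha\cdot\mathrm{rad}$.

**Theorem 5.2.**

1. *A $2$-approximation can be computed in quasipolynomial time, and in polynomial time on graphs of bounded degree.*
2. *For every $1\le\alpha<2$, computing an $\alpha$-approximation is PSPACE-hard, even on unlabeled graphs of degree at most $19$.*

## 6 Limitations and directions for further research

**Mixed radii.** We use one radius at all levels. Allowing every radius up to $r$ restores monotonicity by definition, and Theorem 3.1 shows that this can add separating power. We have not determined the inclusions between arbitrary sequences of radii.

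**Depth and degree.** Our hardness proofs use a depth that grows with the input. At fixed depth, the algorithm in Appendix B.5 runs in polynomial time. We did not optimize the degree bound. Degree $4$ would be of interest for molecular graphs.

**Typical inputs.** Our results concern worst-case separation. They do not say how often a smaller radius helps on natural data.

## A Proofs for section 3

In Theorem 3.1, (1) trivially implies (2). Section A.1 shows that (3) implies (1). The remaining sections refute (2) when (3) fails.

### A.1 Simulation above the threshold

Let $s\ge D(d,r)$, and let $\varphi$ be a sentence of radius $r$ and depth at most $d$. Rename variables so that the $k$-th nested binder binds $x_k$.

Put $\theta_0=\top$. Let $\theta_k$ be the binder-free formula saying that some walk of length at most $r$ leads to $x_k$ and has $\theta_{k-1}$ true at all its nodes. Obtain $\varphi^*$ by changing the radius to $s$ and replacing each $\Diamond^{\ge m}\psi$ below exactly $k$ binders by $\Diamond^{\ge m}(\theta_k\wedge\psi)$. By induction on subformulas, the next lemma shows that $\varphi^*$ is equivalent to $\varphi$.

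**Lemma A.1.** *Let $v_1,\dots,v_k$, with $1\le k\le d$, have radius-$r$ windows $S_j$. Then their radius-$s$ windows $T_j$ are defined, $S_k\subseteq T_k$, and $\theta_k$ defines $S_k$ in $G[T_k]$.*

*Proof.* By induction on $j$, a node satisfying $\theta_j$ in any induced subgraph of $G$ lies in $S_j$.

For the converse, put $Y_k=S_k$. For $j=k-1,\dots,1$, obtain $Y_j$ from $Y_{j+1}$ by adding, for each $u\in Y_{j+1}$, a path of length at most $r$ from $v_j$ to $u$ in $G[S_j]$. Then $Y_j\subseteq S_j$, and $v_j$ has eccentricity at most $r$ in $G[Y_j]$. By induction on $j$, the formula $\theta_j$ holds throughout $Y_j$ in every induced subgraph containing $Y_1$. It remains to show that all $T_i$ contain $Y_1$.

Let $j<i$, and suppose that $v_i$ has eccentricity at most $E\le 2r$ in $G[Y_{j+1}]$. Each node of $Y_j$ lies on a closed walk $v_i\to v_j\to u\to v_i$ in $G[Y_j]$ of length at most $2r+E$. So $v_i$ has eccentricity at most $r+\lfloor E/2\rfloor$ in $G[Y_j]$.

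Since $D(1,r)=r$ and $D(m+1,r)=r+\lfloor D(m,r)/2\rfloor$, the eccentricity of $v_i$ in $G[Y_1]$ is at most $D(i,r)\le s$. Hence $Y_1\subseteq T_i$ by induction on $i$. ∎

### A.2 Smaller radii

Let $s<r$. As in [16], we use cycles. The cycles $C_{2r+1}$ and $C_{2r+2}$ are $2$-regular and all their marked $s$-balls are isomorphic, so their nodes are related by $\equiv_s$. Only in the second does an $r$-ball contain a node of degree $1$, so they are not related by $\equiv_r^1$. This also gives the strictness and one of the non-inclusions in Corollary 3.2.

### A.3 The base graph

Now let $r<s<D(d,r)$. We may take $d$ minimal with this property. Put
$$g=2r-s-1,\qquad L=r-g,\qquad b_k=(2^k-1)g .$$
Then $g\ge1$, $L\ge2$, $r\ge3$, $d\ge2$, and $b_{d-2}<L\le b_{d-1}$.

The graph $B$ has *hubs* $h_1,\dots,h_d$. For each $q\in\{1,\dots,L\}$ it has three *chains* of length $q$. A chain is a path $c_0\cdots c_q$, and $c_0$ is its *start*. For such a chain, put $q_k=\min(b_k,q)$. All paths added below have fresh interior nodes.

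- For each chain and each $1\le k<d$ with $b_{k-1}<q$, add a *$k$-feeder*: a path of length $r-(q_k-q_{k-1})$ from $h_k$ to $c_{q_{k-1}}$. Call $c_{q_k}$ a *$k$-target*.
- For each chain, add two *collectors*: paths of length $r$ from $h_d$ to $c_q$.

The edges added so far are called *wires*. Now proceed for $k=d-1,\dots,1$.

- Let $R_k$ consist of the nodes on collectors, the chain nodes $c_p$ with $p\ge q_k$, and the nodes on $j$-feeders and $j$-supports for $j>k$. Join $h_k$ to each node of $R_k$ that is not a $k$-target by a path of length $r$, called a *$k$-support*.

Note that $R_{k+1}\subseteq R_k$. We record four properties of $B$.

**(F1)** Feeders have length at least $r/2$. Indeed, $q_k-q_{k-1}$ is at most $2^{k-1}g$ and at most $L-b_{k-1}=r-2^{k-1}g$. In particular, no hub is adjacent to a chain.

**(F2)** Every node incident with a wire is incident with at least two. Hubs and targets are incident with at least three, and they divide the wires into paths of length at most $r$.

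**(F3)** If a path between nodes incident with wires uses a non-wire edge, it contains a whole support. To see this, take the least $j$ for which it uses an edge of a $j$-support. The only other edges at the interior nodes of that support belong to $i$-supports with $i<j$.

**(F4)** Deleting the hubs leaves a forest, each component of which contains at most one chain. In the component of a chain, the path from $c_0$ to any node of $R_k$ passes through $c_{q_k}$. This follows from the construction by downward induction on $k$.

By (F1) and (F3), distinct hubs are at distance at least $r$.

**Lemma A.2.** *The only path of length at most $r$ from $h_k$ to a $k$-target follows the $k$-feeder and then the chain. It has length exactly $r$.*

*Proof.* No support joins these two nodes, so by (F3) the path uses only wires. If it visited another hub, it would contain three feeders or collectors, and have length at least $3r/2$. ∎

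Call a node *critical* if it lies on a collector or is a chain node other than a start.

**Lemma A.3.** *Let $z$ be critical, and choose a chain $A'$ as follows.*

- *If $z=c_p$ lies on the chain $A$, let $A'\ne A$ be any chain of length $p$.*
- *If $z$ is interior to a collector of $A$, let $A'\ne A$ be any chain of length $L$.*
- *If $z=h_d$, let $A'$ be any chain of length $L$.*

*Then the start of $A'$ is at distance greater than $s$ from $z$.*

*Proof.* Let $p$ be the length of $A'$ and $p_k=\min(b_k,p)$. Put
$$\lambda_k=r+2p_{k-1}-p_k\quad(k<d),\qquad\lambda_d=r+p .$$
Since $p_{k-1}\le p_k\le2p_{k-1}+g$, all $\lambda_k$ lie in $[r-g,\,2r-g]$. By (F4), a path from the start of $A'$ to $z$ meets a hub. Let $h_k$ be its first hub and $h_j$ its last.

*The part up to $h_k$ has length at least $\lambda_k$.* If it uses only wires, it follows the chain and a feeder or collector, and has length $\lambda_k$. Otherwise it ends with a whole $k$-support, and by (F4) it has length at least $p_k+r\ge\lambda_k$.

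*The part from $h_j$ to $z$ has length at least $2r-g-\lambda_j$.* This bound is at most $r$, so it holds if the part contains a whole support or collector. Suppose it does not.

If $j=d$, then we are in the second or third case of the lemma, so $p=L$ and the bound is $0$. If $j<d$, the part begins with the $j$-feeder of $A$. When $z$ is interior to a collector, it passes the $j$-target and so has length at least $r$. When $z=c_p$, its length is at least
$$r-g-b_{j-1}+|p-b_{j-1}|\ \ge\ r-g-2p_{j-1}+p_j\ =\ 2r-g-\lambda_j .$$
The inequality holds because $p_{j-1}=p_j=p$ if $p\le b_{j-1}$, and otherwise $p_{j-1}=b_{j-1}$ and $p_j\le p$.

If $j\ne k$, the middle part has length at least $r\ge\lambda_j-\lambda_k$. In all cases the total is at least $2r-g=s+1$. ∎

### A.4 The separating pair

The nodes of $G$ are the pairs $(a,\alpha)$, where $a\in V(B)$ and $\alpha$ assigns bits of even sum to the wires at $a$. We say that $(a,\alpha)$ lies *over* $a$. Distinct nodes $(a,\alpha)$ and $(a',\alpha')$ are adjacent if one of the following holds:

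- $a=a'$;
- $aa'$ is an edge of $B$ that is not a wire;
- $aa'$ is a wire on which $\alpha$ and $\alpha'$ agree.

The graph $H$ is defined in the same way, except that the sum is odd over $h_d$. Let $v$ be the all-zero node over $h_1$. For now, we color each node by the node of $B$ below it. The colors are removed at the end.

**Lemma A.4.** $(G,v)\not\equiv_r^d(H,v)$.

*Proof.* In either graph, consider successive marks $v_1,\dots,v_{d-1}$ over $h_1,\dots,h_{d-1}$, with radius-$r$ windows $S_k$. For a chain $A$, let $\sigma_k(A)$ be the sum modulo $2$, over $j\le k$, of the bit of $v_j$ on the $j$-feeder of $A$. Missing feeders contribute $0$.

We claim the following for $1\le k<d$. Over the node $c_{q_k}$ of a chain $A$, the window $S_k$ contains exactly the nodes whose bit on the wire $c_{q_k-1}c_{q_k}$ is $\sigma_k(A)$. Over every other node of $R_k$, it contains all nodes.

We use induction on $k$. Over a node of $R_k$ that is not a $k$-target, nothing is lost in passing from $S_{k-1}$ to $S_k$, because its $k$-support is present in $S_{k-1}$.

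By Lemma A.2, a node over a $k$-target survives exactly if it is reached from $v_k$ by a lift, within $S_{k-1}$, of the path along the feeder and the chain. Such a lift preserves its bit at nodes with two wires. For $k>1$, at $c_{q_{k-1}}$ it adds the incoming chain bit, which is $\sigma_{k-1}(A)$ by induction. The lift exists, since $S_{k-1}$ contains all nodes over the rest of the path. This proves the claim.

Let $\chi$ say that, for every chain, there is a walk along the colors of its first collector and back along those of its second, ending at $x_d$. Using the hubs as names of colors, consider
$${\downarrow_r}x_1.\langle r\rangle\bigl(h_2\wedge{\downarrow_r}x_2.\cdots\langle r\rangle(h_d\wedge{\downarrow_r}x_d.\chi)\cdots\bigr).$$
This sentence holds in $(G,v)$: choose all-zero nodes throughout, and move between the hubs along supports. The walks in $\chi$ are closed and have length $2r$, so they survive the last restriction.

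Conversely, suppose $\chi$ holds at a mark $v_d$. As $q_{d-1}=q$, the bits of $v_d$ on the two collectors of $A$ sum to $\sigma_{d-1}(A)$. Summing over $A$, the parity of $v_d$ is the sum of the parities of $v_1,\dots,v_{d-1}$, which is even. So the sentence fails in $(H,v)$. ∎

**Lemma A.5.** *In both $G$ and $H$, every radius-$s$ window consists of all nodes over the corresponding window of $B$.*

*Proof.* Projection to $B$ does not increase distances. Conversely, take a path of length $m\le s$ in the current window of $B$, and any two nodes over its ends. By (F2), the path can be lifted from either end.

If $m\le r$, lift it from one end and use at most one more edge over the other end. This takes at most $r+1\le s$ steps. If $m>r$, then by (F2) the path has a non-wire edge or an interior node with at least three wires. Lifts from the two ends can be joined there without extra steps. ∎

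**Lemma A.6.** $(G,v)\equiv_s(H,v)$.

*Proof.* A *join* to a chain $A$ is a set $F$ of chain and collector edges in which exactly $h_d$ and the start of $A$ have odd degree. Define a bijection $\phi_F:V(G)\to V(H)$ that fixes the nodes over the start of $A$, and elsewhere flips the bits on the wires in $F$. It preserves colors and fixes all nodes over non-critical nodes. It preserves adjacency and non-adjacency, except over the first edge of $A$.

Joins can be *rerouted*. Suppose $a\ne h_d$ lies on neither of two distinct chains $A,A'$. Since every chain has two collectors, some path of chain and collector edges joins their starts and avoids $a$. Its symmetric difference with $F$ is a join $F'$ to $A'$, and $\phi_{F'}=\phi_F$ over $a$.

Consider the following situation. The same marks have been placed in both graphs, all over non-critical nodes. A node $u$ of the current window of $G$ lies over $a$. Finally, $F$ is a join to a chain $A$ of length $L$, and $a$ is neither on nor adjacent to $A$. We show by induction on formulas that $u$ and $\phi_F(u)$ satisfy the same radius-$s$ formulas in their windows. Atoms and Boolean connectives are immediate.

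*Modalities.* By Lemma A.5, $\phi_F$ is a bijection between the neighbors of $u$ and those of $\phi_F(u)$ in the windows. A neighbor lies over a node $a'$ that is not on $A$. If $a'$ is adjacent to $A$, then by (F1) and (F4) it is not a hub and is neither on nor adjacent to any other chain. In that case, reroute to another chain of length $L$, avoiding $a'$. The induction hypothesis thus applies to every neighbor and its image.

*Binders.* If $a$ is not critical, then $\phi_F(u)=u$, and the induction hypothesis applies with this additional mark.

If $a$ is critical, choose $A'$ as in Lemma A.3, taking $A'=A$ when $a=h_d$. Rerouting if necessary gives a join $F'$ to $A'$ with $\phi_{F'}(u)=\phi_F(u)$. By Lemmas A.3 and A.5, the new windows consist of all nodes over one subset of $V(B)$, and this subset omits the start of $A'$. So $\phi_{F'}$ is an isomorphism between them that preserves all marks.

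The lemma is the case of no marks and $u=v$. ∎

**Removing the colors.** For a large $N$, choose regular graphs $M_a$ on $N$ nodes, one for each $a\in V(B)$, with distinct degrees of at least $N/2$. They have diameter at most $2$. Replace each node over $a$ by a copy of $M_a$, and join the copies of adjacent nodes completely.

As $r,s\ge2$, each window is the union of the copies of the nodes in the corresponding original window. In every window, the degree of a node modulo $N$ therefore determines its former color. Graded modalities express this on our two graphs, so the sentence of Lemma A.4 can be written without colors. The proof of Lemma A.6 is unchanged when $\phi_F$ acts as the identity on each $M_a$. This completes the proof of Theorem 3.1.

Corollary 3.2 follows because $r+1\ge D(d,r)$ is equivalent to $\lceil r/2^{d-1}\rceil\ge r-1$. Corollary 3.3 follows because $\max_dD(d,r)=2r-1$.

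## B Proofs for sections 4 and 5

The lower bounds share one construction. We encode a quantified Boolean formula in a system of parity equations, and then realize the system by a pair of graphs.

### B.1 Parity systems with conflicts

A *system* consists of variables over $\mathbb F_2$, a symmetric irreflexive *conflict* relation on them, and linear equations in one to three variables each. A set of variables is *free* if it contains no conflict. The variable set $\mathrm{var}(e)$ of each equation $e$ must be free.

The system is *coherent* if there is a nonempty family $\mathcal F$ of assignments with free domains such that:

- no member violates an equation;
- $\mathcal F$ is closed under restriction;
- every member extends within $\mathcal F$ to every free superset of its domain.

Let $f$ be an assignment with free domain $M$. Call an equation $e$ *available* if $M\cup\mathrm{var}(e)$ is free. A *propagation step* takes an available equation with exactly one unassigned variable and assigns that variable so as to satisfy it. The set $M$ stays fixed during propagation. We call $f$ *contradictory* if some sequence of steps leads to the violation of an available equation.

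The system is *refutable* if there is a decision tree querying variables such that the answers at each leaf form a contradictory assignment with free domain.

**Lemma B.1.** *From a quantified Boolean formula $\Phi$, one can compute in polynomial time a system that is coherent if $\Phi$ is true and refutable if $\Phi$ is false.*

*Proof.* Let $\Phi=Q_1X_1\cdots Q_nX_n\,\psi$, with $\psi$ in CNF and $Q_1=\forall$. We first introduce auxiliary *unknowns*, each with one or two literals as its *keys*:

- $w_\ell$ for each literal $\ell$, with key $\ell$;
- $t_{i,j}$ for $1\le j\le i\le n$, with keys $X_j$ and $\neg X_j$;
- $p_{i,j}$ for $1\le j<i$ and $Q_i=\exists$, with keys $X_j$ and $\neg X_j$.

Write $T_i=\sum_jt_{i,j}$, $P_i=\sum_jp_{i,j}$ and $T_0=1$. The *constraints* on the unknowns are
$$\begin{array}{ll}
w_\ell=0&\text{for each literal }\ell,\\
T_i=T_{i-1}&\text{if }Q_i=\forall,\\
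T_i=P_i+w_{X_i}\quad\text{and}\quad T_i=P_i+T_{i-1}+w_{\neg X_i}&\text{if }Q_i=\exists,\\
T_n=\sum_{\ell\in C}w_{\neg\ell}&\text{for each clause }C.
\end{array}$$
Given a consistent set $\pi$ of literals, an unknown is *open* if it has a key in $\pi$.

*The system.* Each variable has a tag. For each *side* $\sigma\in\{0,1\}$ and unknown $u$, take a variable $u^\sigma$ tagged $\sigma$. For each key $\ell$ of $u$, take a variable $u^{\sigma,\ell}$ tagged $\ell$, and the equation $u^\sigma=u^{\sigma,\ell}$.

For each constraint $e$, written as $u_1+\dots+u_m=b$, take a variable $z_e$ tagged $e$. On each side $\sigma$, take variables $z_{e,j}^\sigma$ tagged $\sigma$ and the equations
$$z_{e,1}^\sigma=u_1^\sigma,\qquad z_{e,j}^\sigma=z_{e,j-1}^\sigma+u_j^\sigma\quad(1<j\le m),\qquad z_{e,m}^\sigma=z_e+\sigma b .$$
Two variables conflict if their tags are opposite sides, complementary literals, or distinct constraints.

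*Suppose $\Phi$ is true.* Fix a winning strategy for the existential player. For an assignment to $X_1,\dots,X_i$, let $T_i^*$ be $1$ if it follows the strategy, and $0$ otherwise. Let $P_i^*$ be the strategy's value for $X_i$ if $T_{i-1}^*=1$, and $0$ otherwise. This depends only on $X_1,\dots,X_{i-1}$.

Call an assignment $\xi$ to all unknowns *$\pi$-admissible* if $w_\ell=0$ for $\ell\in\pi$, and every sum $T_i$ or $P_i$ whose summands are all open takes its starred value under $\pi$. This condition involves only open unknowns, and it is preserved when $\pi$ shrinks. It has two further properties.

(a) If $\pi\subseteq\pi'$ are consistent, a $\pi$-admissible assignment can be made $\pi'$-admissible without changing the unknowns open under $\pi$. Indeed, the sums have disjoint sets of summands, and each new requirement involves a newly opened unknown.

(b) An admissible assignment satisfies every constraint whose unknowns are all open. For universal $X_i$ we have $T_i^*=T_{i-1}^*$. For existential $X_i$ we have $T_i^*=P_i^*$ if $X_i$ is true, and $T_i^*=P_i^*+T_{i-1}^*$ if it is false. If a clause is falsified, then $T_n^*=0$. Consequently, any single constraint can be satisfied by changing at most one unknown that is not open.

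A pair $(\xi^0,\xi^1)$ of assignments to the unknowns induces values for all variables. The variables $u^\sigma$ and $u^{\sigma,\ell}$ receive $\xi^\sigma(u)$, the $z_{e,j}^\sigma$ receive the partial sums, and $z_e$ receives the value of $z_{e,m}^0$. All equations hold, except possibly $z_{e,m}^1=z_e+b$, which holds exactly if $\xi^0+\xi^1$ satisfies $e$.

For a free set $K$, let $\pi(K)$ be its set of literal tags. Let $\mathcal F$ contain the restrictions to $K$ induced by those pairs for which $\xi=\xi^0+\xi^1$ is $\pi(K)$-admissible and satisfies $e$ whenever $z_e\in K$. This family is nonempty, is closed under restriction, and violates no equation.

To extend to a free set $K'\supseteq K$, note that $K'$ contains at most one $z_e$. By (a) and (b), some $\xi'$ meets the requirements for $K'$ and agrees with $\xi$ on the unknowns open under $\pi(K)$. Some side $\sigma$ is not a tag in $K$. Add $\xi+\xi'$ to $\xi^\sigma$. Variables of $K$ tagged by the other side or by literals keep their values. If $z_e\in K$, it also keeps its value, since both $\xi$ and $\xi'$ satisfy $e$. So the system is coherent.

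*Suppose $\Phi$ is false.* The decision tree works in rounds $i=1,\dots,n$. In round $i$ it chooses a literal $\ell_i$ of $X_i$ and queries $u^{0,\ell_i}$ and $u^{1,\ell_i}$ for every unknown $u$ with key $\ell_i$. The sum of the two answers is taken as the value of $u$. For universal $X_i$ it follows a winning strategy of the universal player. For existential $X_i$ it sets $X_i=P_i$, whose value is already known. The queried set is free.

At a leaf, some clause is false. Suppose that all constraints whose unknowns are open under $\{\ell_1,\dots,\ell_n\}$ hold. Then $w_{\ell_i}=0$ for all $i$, and by induction $T_i=1$ for all $i$. But the false clause gives $T_n=0$. So some such constraint $e$ fails.

Propagation now assigns both copies of the unknowns of $e$, then its partial sums, and then $z_e$. This violates $z_{e,m}^1=z_e+b$. The only literal tags involved are chosen literals, so all these equations are available. ∎

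### B.2 Counting terms

Consider the terms $t::=1\mid x\mid t\cdot t\mid\Diamond t\mid{\downarrow_r}x.t$. Their values at nodes are natural numbers. Here $x$ is the indicator of a mark, $\Diamond$ sums over neighbors, and the binder marks and restricts as before.

**Lemma B.2.** *Two unlabeled pointed graphs are related by $\equiv_r$ if and only if they give the same value to every closed term of radius $r$.*

*Proof.* Work on graphs with at most $n$ nodes. Every term takes finitely many values there, and by induction each statement "$t=m$" is expressible by a formula.

Conversely, the indicator of every formula is a rational linear combination of terms. Negation is subtraction from $1$, conjunction is multiplication, and both $\Diamond$ and the binder are linear. For $\Diamond^{\ge m}$, interpolate the threshold function on $\{0,\dots,n\}$ by a polynomial. ∎

A *match* of a closed term in $(G,v)$ assigns a node to each position of its syntax tree, subject to these rules:

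- the root receives $v$;
- a child of a product or binder receives the node of its parent;
- a child of $\Diamond$ receives a neighbor of the node of its parent;
- an occurrence of $x$ receives the node of its binder;
- each position receives a node in the window determined by the binders above it.

By induction, the value of a term is its number of matches.

### B.3 From systems to graphs

An *item* of a system is the empty set, a singleton of variables, or a set $\mathrm{var}(e)$. A *layout* is a connected graph $B$ with a root $o$ in which every node $a$ has a *scope* $\mathrm{sc}(a)$. Each scope is a subset of an item, and $\mathrm{sc}(o)=\emptyset$.

The layout has *gap* $s$ if nodes whose scopes contain conflicting variables are at distance greater than $s$.

It has *reach* $R$ if there are an *anchor* node $\hat c$ of scope $c$ for each item $c$, and an induced subgraph $B_M$ for each free set $M$, with the following properties. We write $\hat y$ for the anchor of $\{y\}$.

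1. If $M\subseteq M'$, then $B_{M'}\subseteq B_M$.
2. If $c\cup M$ is free and $y\in c$, then $B_M$ contains a *$y$-path* from $\hat y$ to $\hat c$, that is, a path with $y$ in all its scopes.
3. If $y\in M$, then $\hat y$ has eccentricity at most $R$ in $B_M$.

A layout defines an unlabeled graph $G_1$. Its nodes are the pairs $(a,\alpha)$, where $\alpha$ is either the empty assignment or an assignment to $\mathrm{sc}(a)$ that violates no equation. Distinct nodes $(a,\alpha)$ and $(a',\alpha')$ are adjacent if $a,a'$ are equal or adjacent and $\alpha,\alpha'$ agree on their common domain.

Define $G_0$ in the same way after setting the constant terms of all equations to $0$. We also write $o$ for the unique node over $o$.

Let $Z$ be the subgraph of $G_0$ induced by the nodes whose assignment is empty or identically zero. The *shadow* of a node of $G_0$ or $G_1$ is the node of $Z$ obtained by setting all its values to $0$. Taking shadows is a graph homomorphism.

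**Lemma B.3.** *$(G_0,o)\equiv_r(G_1,o)$ if and only if every match of a closed radius-$r$ term in $(Z,o)$ is the shadow of a match in $(G_1,o)$.*

*Proof.* For $r\ge2$, every window in $G_0$, $G_1$ or $Z$ consists of all nodes over the corresponding window of $B$. Indeed, a path of length at least $2$ lifts between any prescribed ends through nodes with empty assignment, and nodes over equal or adjacent base nodes are within distance $2$ in the same way. For $r=1$, a window consists of the nodes equal or adjacent to every mark. In both cases, the shadow of a match is a match.

Fix a match in $Z$. A lift to $G_i$ chooses an assignment with prescribed domain at each position. It is a match exactly if:

- each assignment satisfies the equations within its domain;
- the assignments of each parent and child agree;
- the assignments of each occurrence of $x$ and its binder agree;
- when $r=1$, each assignment agrees with those of all binders above it.

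For $G_1$ this is a linear system, and for $G_0$ it is the associated homogeneous system. The number of lifts to $G_0$ is therefore positive, and the number of lifts to $G_1$ is either the same or zero. Sum over all matches in $Z$ and apply Lemma B.2. ∎

**Proposition B.4.**

1. *If the system is coherent and the layout has gap $s$, then $(G_0,o)\equiv_r(G_1,o)$ for all $r\le s$.*
2. *If the system is refutable and the layout has reach $R$, then $(G_0,o)\not\equiv_R(G_1,o)$.*

*Proof.* (1) Fix a match in $Z$. For a position $p$, let $K_p$ be the union of the domains at $p$ and at the binders above it. The corresponding base nodes are pairwise within distance $r$, so $K_p$ is free. If $p'$ is a child of $p$, then $K_p\cup K_{p'}$ is free for the same reason.

Choose $f_p\in\mathcal F$ with domain $K_p$ from the root downwards: extend $f_p$ to $K_p\cup K_{p'}$, and restrict to $K_{p'}$. Restricting each $f_p$ to the domain at $p$ gives a lift satisfying all conditions in the proof of Lemma B.3.

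(2) Identify $B$ with its copy in $Z$ formed by the nodes with full domain. After marking the anchors of the variables of a free set $M$, in any order, the radius-$R$ window contains $B_M$. This follows by induction from properties 1 and 3.

We build a term together with a match in $B$. To *walk* along a path means to use one $\Diamond$ for each edge and match it to that edge. At a decision node querying $y$, walk to $\hat y$ within the current window, bind there, and take the product of the terms for the two answers.

At a leaf with queried set $M$, fix a propagation sequence that violates an equation $e_0$. For each assigned variable $y$, define a term $t_y$ matched at $\hat y$.

- If $y\in M$, then $t_y$ is the variable bound at $\hat y$.
- If $y$ was set by the equation $e$, walk along a $y$-path to the anchor of $\mathrm{var}(e)$. There take the product, over the other variables $y'$ of $e$, of the term that walks along a $y'$-path to $\hat y'$ and continues with $t_{y'}$. An empty product is $1$.

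The term for the leaf walks to the anchor of $\mathrm{var}(e_0)$ and takes the analogous product over all variables of $e_0$. By properties 2 and 3, all these walks can be chosen within the window.

Suppose this match lifts to $G_1$. Follow the decision tree according to the values that the lift gives at the binders. The value of $y$ is constant along a lifted $y$-path. Hence, at the leaf reached, induction along the propagation sequence shows that every occurrence of $t_y$ starts at the propagated value of $y$. The assignment at the anchor of $\mathrm{var}(e_0)$ then violates $e_0$, a contradiction. Now apply Lemma B.3. ∎

### B.4 Two layouts

**Lemma B.5.** *For fixed $k\ge1$, every system has a polynomial-time computable layout with reach $k$ and gap $2k-1$.*

*Proof.* Let $\Gamma$ be the graph on the items in which distinct items are adjacent if their union is free. It is connected, since $\emptyset$ is adjacent to every other item. Let $B$ be the $k$-th Cartesian power of $\Gamma$, and put
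$$\mathrm{sc}(c_1,\dots,c_k)=c_1\cap\dots\cap c_k,\qquad\hat c=(c,\dots,c),\qquad o=\hat\emptyset .$$
If two scopes contain conflicting variables, the two tuples have distinct non-adjacent entries in every coordinate. Their distance is therefore at least $2k$.

Let $B_M$ be induced by the tuples in which $c_i\cup M$ is free for all $i$. Property 1 is clear. For property 2, change the coordinates from $\{y\}$ to $c$ one at a time. For property 3, each coordinate can be changed to $\{y\}$ in at most one step. ∎

**Lemma B.6.** *For fixed $k\ge1$, one can compute in polynomial time a number $N$ and a layout with reach $(k+1)^2N$ and gap $2k^2N-1$ for which $G_0$ and $G_1$ have degree at most $19$.*

*Proof.* Take the layout of Lemma B.5, and let $N$ be its number of nodes. Replace each node $a$ by a *cluster*: a path on $N$ nodes, all of scope $\mathrm{sc}(a)$. Replace each edge $aa'$ by a *link*: a path of length $kN$ between the two clusters, whose interior nodes have scope $\mathrm{sc}(a)\cap\mathrm{sc}(a')$. Attach different links at different cluster nodes. Choose the root and the anchors in the clusters of the old ones. Let the new $B_M$ consist of the clusters and links of the old one.

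Properties 1 and 2 are inherited. For property 3, every node is reached from $\hat y$ through at most $k+1$ clusters and at most $k+1$ whole or partial links. This takes at most $(k+1)N+(k+1)kN=(k+1)^2N$ steps.

A variable that occurs in the interior of a link occurs in the clusters at both ends. A path between conflicting variables therefore traverses at least $2k$ whole links, which gives the gap.

The new layout has degree at most $3$. A scope of size three is the variable set of an equation, so at most $4+1$ nodes lie over any base node. The degree of $G_i$ is thus at most $4+3\cdot5=19$. ∎

### B.5 Membership in PSPACE

**Lemma B.7.** *On graphs with at most $n$ nodes, $\equiv_r$ equals $\equiv_r^{2n}$. It can be decided in polynomial space.*

*Proof.* Let the *weight* of a marked graph be its number of nodes plus its number of unmarked nodes. The formula $\iota_j=x_j\wedge\neg\langle n\rangle\neg\langle r\rangle x_j$ says that the current node is $x_j$ and that its $r$-ball is its whole component. Where $\iota_j$ holds, ${\downarrow_r}x.\psi$ is equivalent to $\psi[x_j/x]$. Where no $\iota_j$ holds, applying a binder decreases the weight.

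For formulas with free variables among $x_1,\dots,x_k$, define a translation $\tau_k$ that fixes atoms and commutes with connectives and modalities. After renaming bound variables, put
$$\tau_k({\downarrow_r}x.\psi)=\bigvee_{j\le k}\bigl(\iota_j\wedge\tau_k(\psi[x_j/x])\bigr)\ \vee\ \Bigl(\bigwedge_{j\le k}\neg\iota_j\wedge{\downarrow_r}x_{k+1}.\tau_{k+1}(\psi[x_{k+1}/x])\Bigr),$$
omitting the last disjunct when $k=2n$. By induction on formula size, $\tau_k$ preserves truth on marked graphs of weight at most $2n-k$. The case $k=2n$ is vacuous. Since $\tau_0$ produces sentences of depth at most $2n$, the first claim follows.

To decide $\equiv_r^d$ on two marked graphs, first partition their nodes. Two nodes go in the same class if they have the same features and marks and, when $d>0$, their newly marked $r$-balls are related by $\equiv_r^{d-1}$. Then run WL from this partition. This is correct because a depth-$d$ formula is built by connectives and modalities from features, marks and binder formulas.

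Each call makes polynomially many recursive calls and stores a table of polynomial size. For $d=2n$, this takes polynomial space. ∎

### B.6 Proofs of the theorems

**Proof of Theorem 4.1.** The truth of a sentence ${\downarrow_r}x.\psi$ at $u$ depends only on the isomorphism type of $(G_u^r,u)$. Hence ${\approx_r}\subseteq{\equiv_r}$.

Let $s\ge2r$, and let $(F,u_1)$ be a pointed $r$-ball with nodes $u_1,\dots,u_m$. Put $\nu=\langle r\rangle x_1$ and consider
$${\downarrow_s}x_1.\langle2r\rangle\bigl(\nu\wedge{\downarrow_s}x_2.\cdots\langle2r\rangle(\nu\wedge{\downarrow_s}x_m.\chi)\cdots\bigr).$$
Here $\chi$ says, using $\langle2r\rangle$, that the marks are distinct, exhaust the nodes satisfying $\nu$, and have the features and adjacencies of $u_1,\dots,u_m$.

When this sentence is evaluated at $v$, all marks lie in $G_v^r$, which has diameter at most $2r$. Every window therefore contains $G_v^r$, and $\nu$ defines it. So the sentence defines the isomorphism type of $(F,u_1)$. Applying graded modalities to such sentences gives ${\equiv_s}\subseteq{\approx_r}$.

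For $s<2r$, take the system
$$y_1=y_2,\qquad y_2=y_3,\qquad y_3=y_4,\qquad y_4=y_1+1,$$
with conflicts $\{y_1,y_3\}$ and $\{y_2,y_4\}$. The assignments to free sets that violate no equation show that it is coherent. Use the layout of Lemma B.5 with $k=r$. Then $(G_0,o)\equiv_s(G_1,o)$ by Proposition B.4(1).

Every node of either graph is within distance $r$ of $o$, so it remains to show that the two pointed graphs are not isomorphic. Erase the conflicts while keeping the layout, which leaves both graphs unchanged. The system becomes refutable by querying $y_1$, and the layout has reach $2r$ with $B_M=B$. By Proposition B.4(2), radius $2r$ separates the two pointed graphs. ∎

**Proof of Theorem 5.1.** (1) Let $s\ge2r$. By Theorem 4.1, inputs related by $\approx_r$ have $\mathrm{rad}>r$, since they are also related by $\approx_{r'}$ for all $r'\le r$. All other inputs have $\mathrm{rad}\le2r\le s$. So it suffices to decide $\approx_r$, which takes polynomially many isomorphism tests.

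For the converse we follow Kozen [9]. Given graphs $F,F'$ on $n$ nodes, let $K(F,F')$ have node set $V(F)\times V(F')$. Join $(u,u')$ and $(w,w')$ if $u\ne w$, $u'\ne w'$, and $uw$ is an edge exactly when $u'w'$ is. Its $n$-cliques are the isomorphisms from $F$ to $F'$.

Add a distinguished universal node to each of $K(F,F)$ and $K(F,F')$. If $F\cong F'$, the results are isomorphic and $\mathrm{rad}=\infty$. Otherwise only the first has an $(n+1)$-clique through its distinguished node. A radius-$1$ sentence detects this by marking $n+1$ distinct nodes in succession, so $\mathrm{rad}=1$.

(2) Membership follows from Lemma B.7. For hardness, we reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [17]. Apply Lemma B.1, and then Lemma B.5 with $k=r$. By Proposition B.4, a false formula yields a pair separated at radius $r$, and a true formula yields a pair separated at no radius below $2r$. The same reduction shows that $\equiv_r$ is PSPACE-hard. ∎

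**Proof of Theorem 5.2.** (1) Let both graphs have at most $n$ nodes. Find the least $r\le n$ for which the inputs are not related by $\approx_r$, and output $2r$. Theorem 4.1 gives $r\le\mathrm{rad}\le2r$. If there is no such $r$, the pointed components are isomorphic and we output $\infty$. The isomorphism tests take quasipolynomial time in general [2], and polynomial time at bounded degree [11].

(2) Choose $k$ with $\alpha(k+1)^2<2k^2$, and apply Lemmas B.1 and B.6. By Proposition B.4, a false formula gives $\mathrm{rad}\le(k+1)^2N$ and a true formula gives $\mathrm{rad}\ge2k^2N$. An $\alpha$-approximation is therefore below $2k^2N$ exactly when the formula is false. ∎
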